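# Time-Varying Inseparable Faults: Bandwidth Regions and Real-Time Performance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive fault $f_{\rm a}$ and a multiplicative fault $f_{\rm m}$ that enter a linear discrete-time system through the same channel are visible only through $f_{\rm a}+ef_{\rm m}$, where $e$ is a known excitation. We ask how fast the faults may vary if a given $e$ is to tell them apart. We classify the possible answers for band-limited faults whose total bandwidth is below the Nyquist frequency, normalized to $1$. For every excitation, the admissible bandwidth pairs form, up to the boundary, a staircase: the union of the rectangles $[0,t)\times[0,1-t)$ over $t$ in a closed set $K\subset[0,1]$. Conversely, every closed $K$ containing $0$ and $1$ arises from a bounded excitation. For a sinusoid, $K$ is computed by the Euclidean algorithm with even quotients. If the fault channel has no zeros on the unit circle, a causal linear filter estimates both faults with exponentially decaying noise-free error throughout the staircase. This holds for periodic and sinusoidal excitations and for almost every path of a bounded stationary ergodic process. For positive bandwidths outside the closure of the staircase, no causal estimator has vanishing worst-case error.

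## 1. Introduction

Model-based diagnosis starts from a residual that is insensitive to unknown states and disturbances [2]. Faults with independent signatures can then be decoupled by time-invariant filters. This fails for a bias and a loss of effectiveness in the same actuator. Van der Ploeg, Alirezaei, van de Wouw and Mohajerin Esfahani [1] call such faults *dynamically inseparable* and estimate them by moving-horizon regression. With a dynamic pre-filter, their error decays exponentially when the faults are constant and the regressor variance stays away from zero. For time-varying faults, their bound retains terms that reflect the variation of the faults. The approach has since been extended to parameter-varying systems [3] and to input design under noise [4].

Whether this remaining error can be removed depends on the excitation. If $e$ may be designed, the answer is familiar from multiplexing and from the measurement of time-varying channels [5]. The choice $e(k)=(-1)^k$ puts two low-pass faults in disjoint bands whenever their bandwidths sum to less than the Nyquist frequency. In diagnosis, however, $e$ is usually set by the operation of the plant, and the spectra of $f_{\rm a}$ and $ef_{\rm m}$ overlap.

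**Problem statement.** *Given an excitation $e$, determine the pairs of bandwidths for which $f_{\rm a}+ef_{\rm m}$ determines both faults. Which regions occur as $e$ varies, and can the faults be recovered in real time throughout the region?*

**Our contributions.**

(i) Below the Nyquist line, we show that the possible regions correspond exactly to the closed subsets of $[0,1]$ containing $0$ and $1$ (Theorem 3.1). In particular, an excitation that separates faults of some positive bandwidths also separates faults of total bandwidth arbitrarily close to the Nyquist frequency. This consequence holds for any number of faults (Proposition 3.2).

(ii) We compute the region for sinusoids (Theorem 3.3) and for bounded independent, identically distributed excitations (Proposition 3.4).

(iii) For the excitations and fault channels listed in the abstract, we show that the same region, up to its boundary, governs real-time estimation (Theorem 3.6 and Corollary 3.8).

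The algebraic model for the staircase is the block structure of the Padé table and its relation to the Euclidean algorithm [6]. Our proof of Proposition 3.2 adapts a degree argument from polynomial interpolation (cf. [7]), with exponential type in place of degree. The closest analytic work we know is by Belov, Borichev and Kuznetsov [8]. They interpolate weighted Gaussian sequences by quotients of entire functions of type $\pi(1-\varepsilon)$, using a fixed point for Cauchy sums, and show that $\varepsilon\le1/2$ is necessary. That bound corresponds to the equal-bandwidth case of Proposition 3.4(ii). Our dimension counts follow the method of Landau [10]. To our knowledge, the classification, the region of a sinusoid, and their real-time attainability are new.

Section 2 formalizes the problem. Section 3 states the results and Section 4 proves them. Section 5 revisits the steering example of [1].

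**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, and $\mathfrak q$ for the forward shift. The space $\mathcal B_\sigma$ consists of the entire functions of exponential type at most $\pi\sigma$ that are real and bounded on $\mathbb R$. These are the bounded signals with spectrum in $[-\pi\sigma,\pi\sigma]$. The least such $\sigma\ge0$ for a function $\phi$ is its bandwidth $\operatorname{bw}\phi$. Put $\mathcal F_{a,m}=\mathcal B_a\times\mathcal B_m$ and $\mathcal P_\sigma=\mathcal B_\sigma\cap L^2(\mathbb R)$.

For a pair $F=(g,h)$, let $|F|=\max(|g|,|h|)$ and $\|F\|_\infty=\sup_{\mathbb R}|F|$. The $\ell^2$ norm over the integers in a set $S$ is $\|\cdot\|_S$, and $\|\cdot\|=\|\cdot\|_{\mathbb Z}$. On $\mathcal P_\sigma$ with $\sigma\le1$, the norm $\|\cdot\|$ equals the $L^2(\mathbb R)$ norm and dominates $\|\cdot\|_\infty$. For an operator $T$ on $\ell^2(\mathbb Z)^2$, $\operatorname{tr}_jT$ is the sum of its two diagonal entries at time $j$. The constant $C$ may change from line to line.

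## 2. Problem description and outline of the proposed approach

### 2.1. Model description

Following [1], consider the system
$$\mathsf H(\mathfrak q)[x]+\mathsf L(\mathfrak q)[z]+\mathsf F(\mathfrak q)[f_{\rm a}+E(z)f_{\rm m}]=0,$$
where $x$ is unknown, $z$ is measured, and the faults are scalar. The *excitation* is the recorded sequence $e(k)=E(z(k))$, $k\in\mathbb N$. We extend it by zero to negative times when needed.

A polynomial row $\mathsf N$ with $\mathsf N\mathsf H=0$ gives the computable signal $y=\mathsf N(\mathfrak q)\mathsf L(\mathfrak q)[z]$. Allowing for noise $w$, it satisfies
$$y=b(\mathfrak q)[f_{\rm a}+ef_{\rm m}]+w,\qquad b=-\mathsf N\mathsf F. \tag{1}$$
Fix $d\ge\max(\deg b,\deg\mathsf N\mathsf L)$, so that $y(j)$ is available at time $j+d$.

**Assumption 2.1 (Fault channel).** The excitation is bounded, and $b$ has no zeros on the unit circle.

Zeros outside the circle are allowed. The assumption is used only for the filter of Section 3.3.

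### 2.2. Current approach and open challenges

Two constant faults can be distinguished exactly when $e$ is not constant, which explains the variance in the bounds of [1]. For varying faults, the obstruction is the following.

**Definition 2.2 (Bandwidth region).** A pair $(g,h)$ is *silent* if $g(k)+e(k)h(k)=0$ for all $k\in\mathbb N$. The bandwidths $(a,m)$ are *separable* if $\mathcal F_{a,m}$ contains no nonzero silent pair. Define
$$\mathcal R(e)=\{(a,m):\ a,m\ge0,\ a+m<1,\ (a+\eta,m+\eta)\text{ is separable for some }\eta>0\},$$
$$K(e)=\{t\in[0,1]:\ \text{every }(a,m)\in[0,t)\times[0,1-t)\text{ is separable}\}.$$

Faults that differ by a silent pair produce identical data. The *split set* $K(e)$ lists the ways in which $e$ can divide the whole Nyquist band between the faults. By definition,
$$[0,1]\setminus K(e)=\bigcup_{(a,m)\text{ not separable}}\{t:\ a<t<1-m\}. \tag{2}$$
Hence $K(e)$ is closed and contains $0$ and $1$. The components of its complement are called *gaps*.

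It is not evident that $K(e)$ contains anything else, even when $\mathcal R(e)$ is nonempty. Moreover, separability concerns the entire record, whereas a filter has only a finite past.

### 2.3. Outline of the proposed approach

The determinant of two silent pairs vanishes on $\mathbb N$, so it is either zero or has bandwidth at least $1$. This forces the staircase. To prescribe the gaps, we build one silent pair per gap and reconcile all of them by a fixed point. For real-time estimation, we show that one poorly estimated fault generates many almost silent pairs on a single time interval. An ergodic average then excludes this possibility.

## 3. Bandwidth Regions and Filter Design: Main Results

All proofs are in Section 4.

### 3.1. Separability: the staircase

**Theorem 3.1 (Classification).**

(i) *For every real sequence $e$,*
$$\mathcal R(e)=\bigcup_{t\in K(e)}[0,t)\times[0,1-t).$$

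(ii) *For every closed $K\subset[0,1]$ containing $0$ and $1$, there is a bounded excitation $e_K$ with $K(e_K)=K$.*

(iii) *If such a set $K$ is finite and consists of rationals, it is also the split set of a periodic excitation.*

Thus every outer corner of the region lies on the line $a+m=1$. The split set can be any closed set containing the endpoints, for example a Cantor set. The excitation $e_K$ that we construct tends to zero at a subexponential rate. Part (iii) shows that periodic excitations already give a dense family of split sets.

Part (i) follows from a statement about any number of faults. Given real sequences $e_1=1,e_2,\dots,e_p$, call $\sigma\in[0,\infty)^p$ separable if $\sum_je_jg_j=0$ on $\mathbb N$, with $g_j\in\mathcal B_{\sigma_j}$, forces all $g_j$ to vanish.

**Proposition 3.2 (Extension to the Nyquist frequency).** *If $\sigma$ is separable and $\sum_j\sigma_j<1$, there are $t_j\ge\sigma_j$ with $\sum_jt_j=1$ such that every $\sigma'$ with $\sigma_j'<t_j$ for all $j$ is separable.*

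### 3.2. Explicit regions: sinusoids and noise

Given $0<\beta<1$, put $t_0=1$ and $t_1=\beta$. As long as $0<t_i<t_{i-1}$, define
$$t_{i+1}=\operatorname{dist}(t_{i-1},\,2t_i\mathbb Z). \tag{3}$$
This is the Euclidean algorithm with even quotients [9]. Equivalently, $t_{i+1}$ is the alias of the frequency $t_{i-1}$ when the Nyquist frequency is $t_i$.

**Theorem 3.3 (Sinusoidal excitation).** *Let $e(k)=\sin(\pi\beta k+\varphi)$ with $0<\beta<1$. Then*
$$K(e)=\{0\}\cup\{t_0,t_1,t_2,\dots\},$$
*with one exception. If $\beta=p/q$ in lowest terms, $pq$ is odd, and no sample of $e$ is zero, then the interval $[0,1/q]$ must be added.*

For example, $\beta=\sqrt2-1$ gives $t_i=\beta^i$, a staircase with infinitely many steps.

**Proposition 3.4 (Band-limited and independent excitations).**

(i) *If $e$ consists of the samples of a bounded function of bandwidth $\beta\in(0,1)$, then $\beta$ is the largest element of $K(e)\setminus\{1\}$.*

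(ii) *Let the $e(k)$ be bounded, independent and identically distributed, and put $p_c=\mathbb P(e(0)=c)$. Almost surely, the gaps of $K(e)$ are the interval $(0,p_0)$ if $p_0>0$, and the interval $(1-p_c,p_c)$ if some $c\ne0$ has $p_c>1/2$.*

Under a slow excitation, the additive fault can therefore be no faster than the excitation, while the multiplicative fault may occupy almost the whole band.

### 3.3. Fault estimation: band-limited regression

**Definition 3.5 (Estimation filter).** Fix $0<a,m<1$ and a horizon $n$ with $d\le n\le k$. For $u,v\in\mathcal P_a\times\mathcal P_m$, put $(\phi_{\rm a},\phi_{\rm m})(x)=u(x)+(x-k)v(x)$. Minimize
$$\big\|y-b(\mathfrak q)[\phi_{\rm a}+e\phi_{\rm m}]\big\|^2_{[k-n,k-d]}+\exp(-2n)\big(\|u\|^2+\|v\|^2\big), \tag{4}$$
and set $\widehat f(k)=u(k)$.

This is ridge regression with the kernels $\sigma(1+(x-k)(x'-k))\operatorname{sinc}(\sigma(x-x'))$, for $\sigma=a,m$. It is causal and linear in $y$, and requires one linear system of size $n-d+1$.

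Let $\mu$ be the law of a bounded stationary ergodic process. We regard $e$ and $\mu$ as living on a common cube $[-B,B]^{\mathbb Z}$ with the product topology. Call $e$ *typical* for $\mu$ if, for every continuous $\psi$ and for $i=0$,
$$\frac1n\sum_{j=i}^{i+n-1}\psi(\mathfrak q^je)\longrightarrow\int\psi\,d\mu .$$
Call it *uniformly typical* if the convergence is uniform in $i\ge0$. Almost every path is typical by the ergodic theorem. Lemma 4.3 shows that $K(e)$ is almost surely a fixed set $K_\mu$. We consider three settings:

- **(A)** $e$ is typical for $\mu$, $t\in K_\mu$, and $n=k$.
- **(B)** $e$ is uniformly typical for $\mu$, $t\in K_\mu$, and $n\le k$ is arbitrary.
- **(C)** $e$ is the excitation $e_K$ constructed in Section 4.3, $t\in K$, and $n=k$.

**Theorem 3.6 (Performance bound).** *Let Assumption 2.1 and one of (A)–(C) hold, with $0<a<t$ and $0<m<1-t$. There are $C,\epsilon>0$, independent of $k,n,f,w$, such that for all $f\in\mathcal F_{a,m}$,*
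$$|\widehat f(k)-f(k)|\le C\exp(-\epsilon n)\Big(\|f\|_\infty+\exp(n)\,\|w\|_{[k-n,k-d]}\Big). \tag{5}$$
*In (A) and (B), the rate $\epsilon$ depends only on $b$ and on the margin $\min(t-a,1-t-m)$.*

The constant $C$ depends on the excitation, and our proof does not make it explicit. In (B), unit faults and noise of small amplitude $\omega$ give an error $O(\omega^{\epsilon/2})$ with the fixed horizon $n\approx\frac12\log(1/\omega)$. The filter sees only the faults on $[k-n,k]$, so the bound also applies once an onset or jump has left the horizon.

**Proposition 3.7 (Converse).** *Let $e$ be any real sequence, and let $(a,m)\in(0,1]^2$ lie outside the closure of $\mathcal R(e)$. Consider any estimator that knows $e$ and the exact values of $f_{\rm a}+ef_{\rm m}$ on $\{0,\dots,k\}$. Its worst-case error*
$$\operatorname{err}(k)=\sup\{|\widehat f(k)-f(k)|:\ f\in\mathcal F_{a,m},\ \|f\|_\infty\le1\}$$
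*does not tend to zero.*

**Corollary 3.8 (Real-time dichotomy).** *Let Assumption 2.1 hold, with $w=0$ and $0<a,m\le1$. Let $e$ be periodic, a sinusoid, one of the $e_K$, or almost any path of a bounded stationary ergodic process. The worst-case error can be made to decay exponentially if $(a,m)\in\mathcal R(e)$. It cannot tend to zero if $(a,m)\notin\overline{\mathcal R(e)}$.*

## 4. Technical Preliminaries and Proofs of Main Results

### 4.1. Bounds on band-limited signals

We use the following classical facts. For (F1)–(F4), see [11].

- **(F1)** (Carlson) An entire function of exponential type less than $\pi$ that vanishes at all large integers is zero.
- **(F2)** For nonzero $\phi\in\mathcal B_\sigma$ and $\psi\in\mathcal B_{\sigma'}$, $\operatorname{bw}(\phi\psi)=\operatorname{bw}\phi+\operatorname{bw}\psi$.
- **(F3)** A nonzero $\phi\in\mathcal B_\sigma$ has at most $\sigma x+o(x)$ zeros in $[0,x]$, and $\log|\phi(s)|/(1+s^2)$ is integrable on $\mathbb R$. For nonreal $z$,
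$$\log|\phi(z)|\le\pi\sigma|\operatorname{Im}z|+\frac{|\operatorname{Im}z|}{\pi}\int_{\mathbb R}\frac{\log|\phi(s)|}{|s-z|^2}\,ds.$$
- **(F4)** On $\mathcal B_\sigma$, $\|\phi'\|_\infty\le\pi\sigma\|\phi\|_\infty$, and closed balls are compact for locally uniform convergence.
- **(F5)** For $\eta>0$ and $0<\gamma<1$, some nonzero $W\in\mathcal B_\eta$ satisfies $|W(x)|\le\exp(-|x|^\gamma)$ on $\mathbb R$ [12].
- **(F6)** If $S\subset\mathbb Z$ has uniform density greater than $\sigma$, then $\|\phi\|\le C\|\phi\|_S$ on $\mathcal P_\sigma$ [13].
- **(F7)** (Remez) If $P$ is a polynomial of degree at most $D$, and $Z$ is a subset of positive measure of an interval $I$, then $\sup_I|P|\le(4|I|/|Z|)^D\sup_Z|P|$ [14].

**Lemma 4.1 (Canonical products).** *Let $S\subset\{1,2,\dots\}$ have counting function $\sigma x+O(x^\gamma)$, where $0<\gamma<1$. Then $G_S(z)=\prod_{j\in S}(1-z^2/j^2)$ has exponential type at most $\pi\sigma$, and $\log|G_S(x)|\le C|x|^\gamma\log|x|$ for real $|x|\ge2$. For integers $k\ge2$, both $\log|G_S(k)|$, $k\notin S$, and $\log|G_S'(k)|$, $k\in S$, are $O(k^\gamma\log k)$.*

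*Proof.* The type bound follows from $\sum_{j\in S}\log(1+|z|^2/j^2)=\pi\sigma|z|+o(|z|)$.

For $x\ge2$, let $\Sigma(x)$ be the sum of $\log|1-x^2/j^2|$ over $j\in S$ with $|j-x|>1/2$. Write it as an integral against the counting function. The linear part contributes $O(\log x)$, since $\int_0^\infty\log|1-x^2/s^2|\,ds=0$. Integration by parts bounds the rest by
$$Cx^\gamma\log x+C\int_{s>0,\ |s-x|>1/2}\frac{s^{\gamma-1}x^2}{|s^2-x^2|}\,ds=O(x^\gamma\log x).$$
At most two factors were omitted, and they are bounded. None is omitted at an integer $k\notin S$. For $k\in S$, we have $|G_S'(k)|=(2/k)\exp\Sigma(k)$. ∎

**Lemma 4.2 (Localization).** *Let $\eta,\kappa\in(0,1)$ and $\theta\in(0,1/4]$. There are $\epsilon>0$, $\delta\in(0,\kappa)$ and $n_0$, depending only on these numbers, with the following property. Suppose that $a,m\le1-\eta$, $F\in\mathcal F_{a,m}$, $\|F\|_\infty\le1$, and $|F(k)|\ge\exp(-\epsilon n)$ for some real $k$ and real $n\ge n_0$. Then there are $L\in[\epsilon n,\theta n]$ and a subspace $\mathcal W\subset\mathcal P_\eta$, of finite dimension at least $\delta L$, such that with $J=[k-2L,k-L]$,*
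$$\|W\|_{\mathbb Z\setminus J}\le\exp(-\delta L)\|WF\|,\qquad\|W\|\le\exp(\kappa L)\|WF\|\qquad(W\in\mathcal W). \tag{6}$$

*Proof.* Put $\gamma=\min(\eta,\kappa)/20$. Choose $\lambda\in(0,1/2)$ with $\operatorname{sinc}\ge\exp(-\gamma)$ on $[-\lambda,\lambda]$. Choose $\delta\in(0,\gamma]$ with $(\lambda/8)^\delta\ge\exp(-\gamma)$, and an integer $M\ge480/(\gamma\lambda)$. Set $\epsilon=2^{-M}\theta$ and $\rho=\epsilon n$.

*Choice of the interval.* Let $\phi$ be a component of $F$ with $|\phi(k)|\ge\exp(-\rho)$, and put $U=-\log|\phi|\ge0$ on $\mathbb R$. Average (F3) over the circle $|z-k|=\rho$. There $|\operatorname{Im}z|$ has mean $2\rho/\pi$, and $|s-z|\le2|s-k|$ whenever $|s-k|\ge\rho$. Subharmonicity gives
$$-\rho\le2\rho-\frac{\rho}{2\pi^2}\int_{|s-k|\ge\rho}\frac{U(s)}{(s-k)^2}\,ds.$$
The integral is therefore less than $60$. For one of the values $L=2^i\rho$, $0\le i<M$, the interval $J$ contributes at most $60/M$. Hence
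$$\int_JU\le240L^2/M\le\gamma\lambda L^2/2. \tag{7}$$

*Choice of the subspace.* Let $\xi=(x-x_0)/L$, where $x_0$ is the midpoint of $J$. Let $\mathcal W$ consist of the functions $W=P(\xi)\operatorname{sinc}^N\xi$, where $N=\lfloor\eta L\rfloor$ and $P$ is a real polynomial of degree at most $D=\lfloor\delta L\rfloor$. For large $L$ we have $N>D$, so $\mathcal W\subset\mathcal P_\eta$.

Normalize $\sup_{|\xi|\le1/2}|P|=1$. Outside $J$, (F7) gives
$$|W|\le(8|\xi|)^D(\pi|\xi|)^{-N}\le\frac{4^D(2/\pi)^N}{2|\xi|}\le\frac{C\exp(-7\gamma L)}{|\xi|},$$
because $\log(\pi/2)>0.45$. Thus $\|W\|_{\mathbb Z\setminus J}\le C\sqrt L\exp(-7\gamma L)$ and $\|W\|\le C\sqrt L$.

Within $J$, the set where $U>\gamma L$ has $\xi$-measure at most $\lambda/2$, by (7). So does the set where $|P|<(\lambda/8)^D$, by (F7). On the rest of $\{|\xi|\le\lambda\}$ we have $|W\phi|\ge\exp(-3\gamma L)$. Therefore $\|WF\|\ge\sqrt{\lambda L}\exp(-3\gamma L)$, and (6) holds for large $n$. ∎

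### 4.2. Proofs of the staircase and the explicit regions

*Proof of Proposition 3.2.* Put $\eta=(1-\sum_j\sigma_j)/(2p)$. We claim that some coordinate of $\sigma$ can be increased by $\eta$ without losing separability.

Otherwise, for each $j$ there is a nonzero silent vector $(g_{1j},\dots,g_{pj})$ with $\operatorname{bw}g_{ij}\le\sigma_i$ for $i\ne j$ and $\operatorname{bw}g_{jj}\le\sigma_j+\eta$. Since $\sigma$ is separable, $\operatorname{bw}g_{jj}>\sigma_j$. By (F2), the diagonal term of $\det(g_{ij})$ has strictly larger bandwidth than every other term. The determinant is therefore nonzero, and its bandwidth is at most $\sum_j\sigma_j+p\eta<1$. At each $k\in\mathbb N$, the nonzero row $(e_1(k),\dots,e_p(k))$ annihilates the matrix. This contradicts (F1) and proves the claim.

Each application of the claim multiplies $1-\sum_j\sigma_j$ by $1-1/(2p)$. The resulting separable vectors increase to a limit $t$ with the required properties. ∎

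*Proof of Theorem 3.1(i).* If $(a,m)\in\mathcal R(e)$, apply Proposition 3.2 to $(a+\eta,m+\eta)$ for small $\eta>0$. This gives $t\in K(e)$ with $a<t$ and $m<1-t$. The reverse inclusion is immediate. ∎

**Lemma 4.3 (Properties of split sets).**

(i) *If $\mathcal F_{t,1-t}$ contains two silent pairs whose determinant is not identically zero, then $t\in K(e)$.*

(ii) *$K(\mathfrak qe)=K(e)$. Under a bounded stationary ergodic law $\mu$, the set $K(e)$ is almost surely a fixed set $K_\mu$.*

*Proof.* (i) Take a silent pair in $\mathcal F_{a,m}$ with $a<t<1-m$. Its determinant with either given pair has bandwidth less than $1$ and vanishes on $\mathbb N$. Both determinants are zero by (F1), so the pair is zero.

(ii) Pairs can be translated, and multiplication by $\sin(\pi\eta x)$ enforces silence at time $0$ at an arbitrarily small cost in bandwidth. Invariance now follows from (2). By (F4), the excitations admitting a silent $F\in\mathcal F_{a,m}$ with $\|F\|_\infty\le N$ and $\max_{[0,1]}|F|\ge1$ form a closed set. Rational pairs suffice in (2). Hence the event that a given compact interval misses $K(e)$ is Borel and invariant, and has probability $0$ or $1$. Intervals with rational endpoints determine $K(e)$. ∎

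*Proof of Theorem 3.3.* Put $\theta_0=\pi x$ and $\theta_1=\pi\beta x+\varphi$. At step $i$ of (3), let $c_i\ge1$ be an integer nearest to $t_{i-1}/(2t_i)$. Define $\theta_{i+1}=s_i(\theta_{i-1}-2c_i\theta_i)$, with $s_i=\pm1$ chosen so that its slope is $\pi t_{i+1}$. A telescoping sum gives
$$\sin\theta_{i+1}=s_i(\sin\theta_{i-1}-Q_i\sin\theta_i),\qquad Q_i=2\sum_{j=1}^{c_i}\cos\big(\theta_{i-1}-(2j-1)\theta_i\big).$$
Since $(2c_i-1)t_i\le t_{i-1}$, we have $\operatorname{bw}Q_i\le t_{i-1}-t_i$. Define silent pairs by
$$F_0=(\sin\pi x,0),\qquad F_1=(\sin\theta_1,-1),\qquad F_{i+1}=s_i(F_{i-1}-Q_iF_i). \tag{8}$$
The first component of $F_i$ is $\sin\theta_i$. By induction, $F_i\in\mathcal F_{t_i,1-t_{i-1}}$ for $i\ge1$, and $\det(F_i,F_{i+1})=\pm\sin\pi x$. By (2), each interval $(t_i,t_{i-1})$ misses $K(e)$. By Lemma 4.3(i), $t_i\in K(e)$ whenever $t_{i+1}$ is defined.

If $\beta$ is irrational, the algorithm never stops, and $t_i\to0$. Indeed, a positive limit would force $t_{i+1}=2t_i-t_{i-1}$ for large $i$, making the positive decrements constant. This settles the irrational case.

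If $\beta=p/q$, consecutive integers $qt_i$ are coprime, and their parities alternate between those of $q$ and $p$. They end with $(1,0)$ if $pq$ is even, which settles that case. They end with $(1,1)$ if $pq$ is odd. Then $1/q\in K(e)$, and it remains to examine the interval $(0,1/q)$. Note that $e(k+q)=-e(k)$.

If $e(k_0)=0$, put $h(x)=\sum_{|l|<q/2}\cos(2\pi l(x-k_0)/q)$. The pair $(0,h)\in\mathcal F_{0,1-1/q}$ is silent, so $(0,1/q)$ is a gap.

If $e$ has no zero, a finite Fourier expansion gives $1/e(k)=c(-1)^k+u(k)$ with $u\in\mathcal B_{1-2/q}$. Here $c\ne0$, since otherwise the silent pair $(-1,u)$ would exclude $1/q$ from $K(e)$. Let $(g,h)\in\mathcal F_{a,m}$ be silent, with $a<1/q$ and $a+m<1$. Put $\tilde h=h+ug$, so that $a+\operatorname{bw}\tilde h<1$. The function $cg+\exp(\mathrm i\pi x)\tilde h$ vanishes on $\mathbb N$, and its spectrum lies in an interval of length less than $2\pi$. After a modulation, (F1) shows that it is zero. Its imaginary part gives $\tilde h=0$, and then $g=h=0$. Thus $[0,1/q]\subset K(e)$. ∎

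*Proof of Theorem 3.1(iii).* Write $K=\{1=t_0>\dots>t_r=0\}$ with all $Nt_i$ integers. For monic real polynomials $Q_i$ of degrees $N(t_{i-1}-t_i)$ and $\lambda\in\mathbb R$, define
$$g_{r+1}=0,\qquad g_r=1,\qquad g_{i-1}=Q_ig_i+\lambda g_{i+1}.$$
Then $g_i$ is monic of degree $Nt_i$. At $\lambda=0$, choose the $Q_i$ so that $g_0=\prod_iQ_i$ is the monic Chebyshev polynomial of degree $N$. The $Q_i$ are pairwise coprime, so the derivative of $(Q_i)\mapsto\prod_iQ_i$ is invertible. By the implicit function theorem, the same $g_0$ is obtained for some $\lambda\ne0$ and suitable $Q_i$.

Put $h_0=0$, $h_1=-1$ and $h_{i+1}=(h_{i-1}-Q_ih_i)/\lambda$. Then $\deg h_i\le N(1-t_{i-1})$ for $i\ge1$. Substitute $\cos(\pi(x+\frac12)/N)$ for the variable, which turns $g_0$ into a multiple of $\sin\pi x$. Take $e(k)=g_1(k)$. The pairs $(g_i,h_i)\in\mathcal F_{t_i,1-t_{i-1}}$ are silent, and consecutive determinants are nonzero multiples of $\sin\pi x$. Now (2) and Lemma 4.3(i) give $K(e)=K$. ∎

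*Proof of Proposition 3.4.* (i) Denote the function also by $e$. The silent pair $(-e,1)$ excludes the interval $(\beta,1)$. If $(g,h)$ is silent with $\operatorname{bw}g<\beta$ and $\operatorname{bw}h<1-\beta$, then $g=-eh$ identically by (F1). By (F2), this forces $h=g=0$.

(ii) Let $t\notin K_\mu$. Consider pairs with $\operatorname{bw}g<t$, $\operatorname{bw}h<1-t$ and $h(0)=1$ that satisfy $g+eh=0$ at all large integers. Let $\mathcal C(e)$ be the set of their values $-g(0)$. Any two such pairs have zero determinant by (F1), so $\mathcal C(e)$ has at most one element. The event that it meets a given closed interval is a countable union of closed sets by (F4), and it is a tail event. By Kolmogorov's zero–one law and stationarity, almost surely all the sets $\mathcal C(\mathfrak q^ke)$ equal one deterministic set $\mathcal C$.

Take a nonzero silent pair with $\operatorname{bw}g<t$ and $\operatorname{bw}h<1-t$. By (F1), $h(k)\ne0$ for some $k\in\mathbb N$. At every such $k$, translation shows that $e(k)\in\mathcal C$. Hence $\mathcal C=\{c\}$, the function $h$ vanishes wherever $e\ne c$, and $g=-ch$ by (F1). The zero count in (F3) gives $1-p_c\le\operatorname{bw}h<1-t$, so $t<p_c$. If $c\neq0$, then also $1-p_c\le\operatorname{bw}g<t$.

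Conversely, for each atom $c$, the set $\{k\ge1:e(k)\ne c\}$ almost surely has counting function $(1-p_c)x+O(x^{2/3})$. For every $\eta>0$, Lemma 4.1 and (F5) give a nonzero $h\in\mathcal B_{1-p_c+\eta}$ vanishing on this set and at $0$. The pair $(-ch,h)$ is silent, and (2) gives the stated gaps. ∎

### 4.3. Construction of an excitation with prescribed gaps

Fix $K$ as in Theorem 3.1(ii). Let $\tau_k$ be the fractional part of $k\sqrt2$. Among any $n\ge2$ consecutive indices, the number with $\tau_k$ in a given interval $I$ is $n|I|+O(\log n)$ [15].

Define $\ell(\tau)=\tau$ on $K$. On each gap $I=(\alpha,\beta)$, let $\ell$ equal the midpoint $\ell_I$. For this gap, put
$$S^-=\{k\ge1:\tau_k\le\alpha\},\qquad S^+=\{k\ge1:\tau_k\ge\beta\},$$
$$G=G_{S^-},\qquad H(x)=G_{S^+}(x)\,\Lambda\big((2-\ell_I)^2x\big),$$
where $\Lambda(x)=\cosh\sqrt x+\cos\sqrt x$. The function $\Lambda$ is even, entire and of exponential type zero, and $\log\Lambda(x)=\sqrt{|x|}+O(1)$ on $\mathbb R$. Lemma 4.1 gives
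$$\log|G(k)|=O(k^{1/4}),\qquad\log|H(k)|=(2-\ell_I)\sqrt k+O(k^{1/4}) \tag{9}$$
at positive integers, with the derivative in place of the function at its zeros.

Let $\Omega$ be the set of sequences with $e(0)=0$ and
$$\big|\log|e(k)|+(2-\ell(\tau_k))\sqrt k\big|\le k^{1/3}\qquad(k\ge1), \tag{10}$$
with signs prescribed as follows. If $\tau_k\in K$, then $e(k)>0$. If $\tau_k$ lies in a gap, then $e(k)$ has the sign of $-G(k)/H(k)$ for that gap. Thus $\Omega$ is a product of compact intervals in $[-1,1]$.

*One gap.* For $e\in\Omega$, put $c_k=e(k)H(k)/G'(k)$ on $S^-$ and $c_k=G(k)/(e(k)H'(k))$ on $S^+$. We have $\ell(\tau_k)\le\alpha$ on $S^-$ and $\ell(\tau_k)\ge\beta$ on $S^+$. Hence, uniformly on $\Omega$,
$$|c_k|\le\exp\big(-\tfrac12|I|\sqrt k+O(k^{1/3})\big).$$
Choose $N_I$ so that $\sum_{k\ge N_I}\sup_\Omega|c_k|\le1/3$. By (9), we may also require that
$$\big|\log|G(k)/H(k)|+(2-\ell_I)\sqrt k\big|\le k^{1/3}-\log3\qquad(k\ge N_I,\ \tau_k\in I). \tag{11}$$
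Consider the functions
$$g_I=G\,(1+U^-),\qquad h_I=H\,(1+U^+),\qquad U^\pm(x)=\sum_{j\in S^\pm,\ j\ge N_I}\frac{u_j}{x-j}.$$
For $k\in S^\pm$ with $k\ge N_I$, the condition $g_I(k)+e(k)h_I(k)=0$ reads
$$u_k=-c_k\big(1+U^\mp(k)\big).$$
The right-hand side is a contraction of $\ell^1$ with constant $1/3$. The system therefore has a unique solution, and $\sum_k|u_k|\le1/2$. By dominated convergence, $(c_k)\in\ell^1$ depends continuously on $e$ in the product topology, and hence so does $(u_k)$.

*All gaps together.* Define $\Psi(e)(k)=-g_I(k)/h_I(k)$ if $\tau_k$ lies in a gap $I$ and $k\ge N_I$. Otherwise put $\Psi(e)(k)=e(k)$. At indices of the first kind, $(1+U^-(k))/(1+U^+(k))\in[1/3,3]$. By (11), $\Psi$ maps $\Omega$ into itself, and it is continuous. The Schauder–Tychonoff theorem gives a fixed point $e_K$.

For every gap $I$, we now have $g_I+e_Kh_I=0$ at all integers $k\ge N_I$. Let $W$ be the function in (F5) with $\gamma=2/3$, multiplied by a nonzero polynomial vanishing at $0,\dots,N_I$. Then $WG\in\mathcal B_{\alpha+\eta}$ and $WH\in\mathcal B_{1-\beta+\eta}$. By (F4), dividing either function by $x-j$ at one of its real zeros gives a function bounded independently of $j$. Thus $(Wg_I,Wh_I)$ is a nonzero silent pair in $\mathcal F_{\alpha+\eta,1-\beta+\eta}$. Since $\eta>0$ is arbitrary, (2) yields
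$$K(e_K)\subset K. \tag{12}$$
The reverse inclusion will follow from the next lemma.

### 4.4. Proofs of the performance bounds

**Lemma 4.4 (Finite-horizon inequality).** *Assume one of (A)–(C), with $k$ and $n$ allowed to be real. Let $a<t<1-m$ and $0<\kappa<1$. There is $\epsilon>0$ such that the following holds for all large $n$. If $F\in\mathcal F_{a,m}$, $\|F\|_\infty\le1$, and*
$$|F_{\rm a}(j)+e(j)F_{\rm m}(j)|\le n^2\exp(-2\kappa(k-j))\qquad(j\in\mathbb Z\cap[k-n/2,k]), \tag{13}$$
*then $|F(k)|<\exp(-\epsilon n)$. In (A) and (B), $\epsilon$ depends only on $\kappa$ and $\min(t-a,1-t-m)$.*

*Proof.* Put $\eta=\frac12\min(t-a,1-t-m)$, $a'=a+\eta$ and $m'=m+\eta$. Take $\epsilon,\delta$ from Lemma 4.2, with $\theta=1/4$ in (A) and (B), and with $\theta$ as chosen below in (C).

Suppose that the conclusion fails for arbitrarily large $n$. Lemma 4.2 then gives spaces $V=\{WF:W\in\mathcal W\}\subset\mathcal P_{a'}\times\mathcal P_{m'}$ of dimension at least $\delta L$, with $L\to\infty$. On $J$, the right-hand side of (13) is at most $(L/\epsilon)^2\exp(-2\kappa L)$. Since $\delta<\kappa$, (6) shows that every $v=(g,h)\in V$ satisfies
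$$\|v\|_{\mathbb Z\setminus J}+\|g+eh\|\le\zeta\|v\|,\qquad\zeta=C\exp(-\delta L). \tag{14}$$

*Settings (A) and (B).* Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z)^2$ onto the samples of $\mathcal P_{a'}\times\mathcal P_{m'}$. For $s>0$, define
$$A_e(g,h)=g+eh,\qquad M_e=A_e^*A_e+I-\Pi,\qquad\psi_s(e)=\operatorname{tr}_0\big[s(s+M_e)^{-1}\big].$$
The operator $M_e$ is positive semidefinite, uniformly bounded, and strongly continuous in $e$. Hence $\psi_s$ is continuous. The kernel of $M_e$ consists of silent pairs, so it is trivial $\mu$-almost surely, because $t\in K_\mu$. The spectral theorem and dominated convergence give $\int\psi_s\,d\mu\to0$ as $s\to0$. Fix $s$ with $\int\psi_s\,d\mu<\delta/4$.

For large $L$, (14) shows that truncation to $J$ is injective on $V$. It also shows that every unit vector $v$ in the truncated space has $\langle M_ev,v\rangle\le s$. By Jensen's inequality, $\langle s(s+M_e)^{-1}v,v\rangle\ge1/2$. Summing over an orthonormal basis of this space gives
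$$\sum_{j\in J\cap\mathbb Z}\psi_s(\mathfrak q^je)=\sum_{j\in J\cap\mathbb Z}\operatorname{tr}_j\big[s(s+M_e)^{-1}\big]\ge\frac{\delta L}2.$$
The left-hand side equals $L\int\psi_s\,d\mu+o(L)$. In (B) this is uniform typicality. In (A) it follows by subtracting two initial sums, because $J\subset[0,k]$ and $L\ge\epsilon k$. This contradicts the choice of $s$.

*Setting (C).* Choose $a'<t^-<t<t^+<1-m'$ and put $\ell^\pm=(t+t^\pm)/2$. Since $t\in K$, we have $\ell\le\ell^-$ on $[0,t^-]$ and $\ell\ge\ell^+$ on $[t^+,1]$. Choose $\theta\le1/4$ with $(2-\ell^-)\sqrt{1-2\theta}>2-\ell^+$. For $j\in J\subset[(1-2\theta)k,k]$, (10) gives
$$|e(j)|\le p^-:=\exp\big(-(2-\ell^-)\sqrt{(1-2\theta)k}+k^{1/3}\big)\quad\text{if }\tau_j\le t^-,$$
$$|e(j)|^{-1}\le p^+:=\exp\big((2-\ell^+)\sqrt k+k^{1/3}\big)\quad\text{if }\tau_j\ge t^+.$$
Let $(g,h)\in V$ be a unit vector. Apply (F6) to $g$ on $\{j\in\mathbb Z:\tau_j\le t^-\}$ and to $h$ on $\{j\in\mathbb Z:\tau_j\ge t^+\}$. With (14), this yields
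$$\|g\|\le C(p^-+\zeta),\qquad\|h\|\le C\big(p^+(\|g\|+\zeta)+\zeta\big).$$
The quantities $\zeta$, $p^-$, $p^-p^+$ and $p^+\zeta$ all tend to zero, the last because $L\ge\epsilon k$. This contradicts $\|(g,h)\|=1$. ∎

*Proof of Theorem 3.1(ii).* Let $t\in K$ and $a<t<1-m$. By Lemma 4.4 in setting (C), a silent pair in $\mathcal F_{a,m}$ decays exponentially along the positive real axis. By the integrability in (F3), it is zero. Hence $K\subset K(e_K)$, and (12) gives equality. ∎

*Proof of Theorem 3.6.* Put $R=\|f\|_\infty+\exp(n)\|w\|_{[k-n,k-d]}$, and assume $R>0$. A component $\psi\in\mathcal B_\sigma$ of $f$ can be written as $u+(x-k)v$ with $u=\psi(k)\operatorname{sinc}(\sigma(x-k))$. By (F4), $\|u\|+\|v\|\le C\|\psi\|_\infty$. The minimum in (4) is therefore at most $CR^2\exp(-2n)$.

Let $\phi$ be the optimal fit, and put $\Phi=\phi-f$, $\Delta=\Phi_{\rm a}+e\Phi_{\rm m}$ and $Y=b(\mathfrak q)[\Delta]$. The bound on the minimum gives
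$$|\Phi(x)|\le CR(1+|x-k|)\quad(x\in\mathbb R),\qquad|Y(j)|\le CR\exp(-n)\quad(k-n\le j\le k-d).$$

By Assumption 2.1, the Laurent coefficients of $1/b$ on the unit circle satisfy $|c_l|\le C\exp(-2\kappa|l|)$ for some $\kappa\in(0,1)$ depending only on $b$. Since $\Delta$ grows at most linearly, $\Delta(j)=\sum_lc_lY(j+l)$.

Let $j\in[k-n/2,k]$. Terms with $j+l\notin[k-n,k-d]$ have $|l|\ge k-j-d$ and $|Y(j+l)|\le CR(1+n+|l|)$. The other terms contribute at most $CR\exp(-n)$. Thus
$$|\Delta(j)|\le CR(n+1)\exp(-2\kappa(k-j)).$$

Let $\eta$ be half the margin, and put $F(x)=\Phi(x)\operatorname{sinc}(\eta(x-k))/(C_1R)$. For a suitable constant $C_1$, we have $F\in\mathcal F_{a+\eta,m+\eta}$ and $\|F\|_\infty\le1$, and (13) holds for large $n$. Lemma 4.4 gives $|\Phi(k)|\le C_1R\exp(-\epsilon n)$. The finitely many smaller values of $n$ are covered by $|\Phi(k)|\le CR$. ∎

*Proof of Proposition 3.7.* Let $V$ be a closed subspace of $\mathcal P_a\times\mathcal P_m$ whose elements satisfy $g+eh=0$ on $\{0,\dots,j\}$. Let $\Pi_V$ be the orthogonal projection onto it. For a unit vector $v\in V$, the faults $\pm v$ are admissible and give the same data. Hence $\operatorname{err}(j)\ge|v(j)|$, and
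$$2\operatorname{err}(j)^2\ge\operatorname{tr}_j\Pi_V. \tag{15}$$

If $a+m>1$, let $V$ be defined by the $n$ conditions at $0,\dots,n-1$. The projection onto $\mathcal P_a\times\mathcal P_m$ has $\operatorname{tr}_j=a+m$, and it exceeds $\Pi_V$ by a projection of rank at most $n$. Therefore $2\sum_{j<n}\operatorname{err}(j)^2\ge(a+m-1)n$.

If $a+m\le1$, then $(a-2\eta,m-2\eta)\notin\mathcal R(e)$ for small $\eta>0$. So $\mathcal F_{a-\eta,m-\eta}$ contains a silent $F$ with $\|F\|_\infty=1$. Take the constants of Lemma 4.2 for $\kappa=1/2$ and $\theta=1/4$. By (F3), $|F(k)|\ge\exp(-\epsilon k)$ for arbitrarily large real $k$. Apply the lemma with $n=k$, and put $V=\{WF:W\in\mathcal W\}$. Its elements are silent and, for large $k$, have at least half their squared norm in $J\subset[k/2,k]$. By (15), $2\sum_{j\in J\cap\mathbb Z}\operatorname{err}(j)^2\ge\delta L/2$.

In both cases, $\operatorname{err}$ does not tend to zero. ∎

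*Proof of Corollary 3.8.* Almost every path is typical and has $K(e)=K_\mu$. A periodic sequence is uniformly typical for the uniform law on its shifts, and $K(e)=K_\mu$ by Lemma 4.3(ii). A nonperiodic sinusoid is uniformly typical for the law with uniform phase, by Weyl's theorem. Its split set does not depend on the phase, by Theorem 3.3. The excitations $e_K$ fall under (C). Now combine Theorems 3.1 and 3.6 with Proposition 3.7. ∎

## 5. Case Study: Steering Faults of an Automated Vehicle

In [1], the faults are a steering offset and a loss of steering effectiveness. The excitation is a 0.3 Hz steering command sampled at 100 Hz. In hertz, algorithm (3) reads
$$|50-166\cdot0.3|=0.2,\qquad|0.3-2\cdot0.2|=0.1,\qquad|0.2-2\cdot0.1|=0.$$
The bandwidth region is therefore
$$[0,0.3)\times[0,49.7)\ \cup\ [0,0.2)\times[0,49.8)\ \cup\ [0,0.1)\times[0,49.9).$$
For any residual generator satisfying Assumption 2.1, the moving-horizon bound (5) holds at all positive bandwidths in this region. The effectiveness may thus vary more than a hundred times faster than the command and still be recovered from noise-free data. We make no claim that the constant in (5) is moderate for so slow an input.

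The region is not convex. It contains $(0.29,49.69)$ and $(0.19,49.79)$, but their midpoint is not separable. The pair $F_2$ in (8) explains why. It consists of a 0.2 Hz offset that is cancelled exactly, at the sampling instants, by a gain fault made of 83 equal-amplitude tones at $0.5,1.1,\dots,49.7$ Hz.

The split set is sensitive to the choice of command:

| Steering command | Split set (Hz) |
|---|---|
| 0.3 Hz sinusoid | $\{0,\,0.1,\,0.2,\,0.3,\,50\}$ |
| 0.4 Hz sinusoid with a zero sample | $\{0,\,0.4,\,50\}$ |
| 0.4 Hz sinusoid with no zero sample | $[0,0.4]\cup\{50\}$ |
| Independent fair signs (almost surely) | $[0,50]$ |

## 6. Conclusion and future directions

Below the Nyquist line and up to the boundary of the region, the ability of an excitation to separate band-limited additive and multiplicative faults is described by one closed subset of $[0,1]$. Every closed set containing the endpoints occurs. For the excitations and channels of Corollary 3.8, this set also marks the transition from exponentially accurate real-time estimation to persistent worst-case error.

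Three questions remain open. We do not know whether every such set is the split set of a stationary excitation. For three or more faults, Proposition 3.2 places the outer corners on the Nyquist hyperplane, but the possible sets of corners are not classified. Finally, explicit constants in (5) would show which parts of a staircase are usable at a given noise level.
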